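# A SHORT PROOF OF THE FPTAS FOR CONCAVE EXPECTATIONAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes-optimal error of a naive-Bayes classifier is, up to scaling, a functional $F(P,Q)=\mathbf{E}_{x\sim Q}[f(P(x)/Q(x))]$ of two product distributions, where $f$ is non-negative and concave with $f(0)=0$. Anonymous (2027) gave a deterministic fully polynomial-time approximation scheme for all such functionals. That algorithm sparsifies the likelihood ratio after every coordinate, and its analysis follows the error through the rounds. We prove the same theorem without sparsification. Following a discretization used in privacy accounting, we round each marginal ratio once and then multiply $n$ polynomials exactly. Correctness is a term-by-term comparison of two sums. All bounds on bit-length and oracle use are retained, and the operation count improves by a logarithmic factor. The same comparison gives an FPTAS for Bayes nets on a common forest and an operation count on products that is nearly quadratic in $n$. Both were left open in that work.

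## 1 INTRODUCTION

Given class priors $\alpha_0,\alpha_1$ and class-conditionals $P_0,P_1$, the best binary classifier errs with probability $R^*=\sum_x\min(\alpha_0P_0(x),\alpha_1P_1(x))$. Even when $P_0$ and $P_1$ are products, this sum is #P-hard to evaluate (Bhattacharyya et al., 2023). It may also be exponentially small, so a useful estimate must have small relative error.

Bhattacharyya et al. (2025) obtained such an estimate in deterministic polynomial time. Anonymous (2027, Theorem 4.1) extended their result to

$$F(P,Q):=\sum_{x:\,Q(x)>0}Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right)\tag{1.1}$$

for every *admissible* $f$, meaning a concave $f\colon[0,\infty)\to[0,\infty)$ that vanishes at $0$ but not everywhere. We give a short, self-contained proof of that theorem.

### 1.1 THE FUNCTIONALS

For $f(r)=\min(r,1)$, the functional is the statistical similarity $1-d_{\mathrm{TV}}(P,Q)$. For $f(r)=\min(r,\alpha_1/\alpha_0)$, we have $\alpha_0F(P_0,P_1)=R^*$. Other admissible integrands include $\log(1+r)$, $r/(1+r)$, $1-e^{-r}$ and $\min(\sqrt r,1)$. Corners are allowed, as is an infinite slope at the origin.

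### 1.2 OUR RESULTS

**The FPTAS on products (Theorem 4.1).** We reprove the theorem of Anonymous (2027) under the same hypotheses and with all its quantitative conclusions. The operation count falls from $O(n\ell m\log m)$ to $O(n\ell m)$, where $\ell$ is the alphabet size and $m$ bounds the size of the grid. The proof uses one elementary lemma and no outside result.

**Two consequences (Corollaries 4.3 and 4.4).** There is an FPTAS when $P$ and $Q$ are Bayes nets on a common forest, which answers the question in Section H.1 of that paper. On products, the dependence of the operation count on $n$ can be lowered from cubic to $\widetilde O(n^2)$, as conjectured in its Section H.3.

### 1.3 TECHNIQUES AND RELATED WORK

The proofs of Bhattacharyya et al. (2025) and Anonymous (2027) both adapt the algorithm of Feng et al. (2024) for $d_{\mathrm{TV}}$. After each coordinate, they merge nearby values of the partial likelihood ratio into a conditional mean, so each approximation is applied to the result of the previous one. The zonotope method of Fu (2026), which handles $d_{\mathrm{TV}}$ for mixtures, also compresses after every step.

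For $d_{\mathrm{TV}}$ there is a reason for this care. Its integrand $\max(1-r,0)$ vanishes at $r=1$, and a tiny change in $r$ can erase a term. An admissible integrand has no such point: changing $r$ by a factor $\lambda$ changes $f(r)$ by at most that factor. We can therefore round the input and do the rest exactly.

This removes most of the argument of Anonymous (2027):

- the conditional means and their representation by pairs of masses;
- the invariant on sparsified values (Lemma A.2 there);
- the coupling and the two inductions over rounds (Lemmas 4.2 and 4.3 there);
- the special slices near zero and the separate case $F=0$.

We keep two observations from that paper and reprove them: $f$ is monotone and subhomogeneous, and a lower bound on positive ratios determines the oracle precision.

Rounding log-likelihood ratios and convolving is not our idea. It is standard in privacy accounting, for example in the privacy buckets of Meiser & Mohammadi (2018). Murtagh & Vadhan (2018) use a related dynamic program, adapted from Dyer (2003). Closest to our algorithm is that of Koskela & Honkela (2021, Section 4), who round each coordinate to a grid and convolve by FFT to estimate $\delta=\sum_x\max(P(x)-cQ(x),0)$. Their complexity bound is for additive error. However, their Remark 9 bounds the rounding error by a multiple of $1-\delta$, which amounts to a relative bound for the integrand $\min(r,c)$. Our contribution is to show that this discretization, analysed one term at a time, proves the whole theorem for every admissible $f$ in exact rational arithmetic.

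**Outline.** Section 2 fixes the model, Section 3 proves the lemma, and Section 4 proves the theorem. Section 5 recalls the complementary hardness result, with its proof. Appendix A proves the two corollaries.

## 2 PRELIMINARIES

Let $[n]=\{1,\dots,n\}$. Logarithms with no base shown are natural. The input distributions over $[\ell]^n$ are $P(x)=\prod_ip_i(x_i)$ and $Q(x)=\prod_iq_i(x_i)$. They are given by their marginals, whose entries are rationals of at most $b_0$ bits. The least positive entry is denoted by $\tau$, so $2^{-b_0}\le\tau\le1$. Polynomials in $z$ may have negative exponents and are stored as arrays of coefficients.

**Definition 2.1 (Evaluation oracle).** An *evaluation oracle* for $f$ maps a rational $v\ge0$ and an integer *precision* $t\ge1$ to a rational $\widehat f(v)$ with $|\widehat f(v)-f(v)|\le2^{-t}$.

**Definition 2.2 (FPTAS).** A number $\widehat F$ is a *$(1+\varepsilon)$-approximation* of $F$ if $F/(1+\varepsilon)\le\widehat F\le(1+\varepsilon)F$. An *FPTAS* computes one deterministically, for any $\varepsilon\in(0,1]$, in time polynomial in the input length and $1/\varepsilon$.

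## 3 ADMISSIBLE FUNCTIONALS

Concavity enters only through the following standard inequalities (cf. Anonymous, 2027, Lemma 2.7).

**Lemma 3.1.** *If $f$ is admissible and $0<r\le s$, then $f(r)\le f(s)\le(s/r)f(r)$.*

*Proof.* Concavity on $[0,s]$ and $f(0)=0$ give $f(r)\ge(r/s)f(s)$. For $u>s$, concavity on $[r,u]$ and $f(u)\ge0$ give $f(s)\ge\frac{u-s}{u-r}f(r)$. Let $u\to\infty$. □

## 4 GENERIC FPTAS

**Theorem 4.1 (Generic FPTAS).** *Let $f$ be admissible, given by an evaluation oracle and a rational $\varphi\in(0,f(1)]$. Let $P,Q$ be product distributions over $[\ell]^n$, let $\varepsilon\in(0,1]$ be rational, and let $\beta$ be the combined bit-length of $\varphi$ and $\varepsilon$. Put*

$$m:=\frac{2n}{\varepsilon}\left(4n\log\frac1\tau+1\right).$$

*Algorithm 1 deterministically computes a $(1+\varepsilon)$-approximation of $F(P,Q)$ using*

*(a) $O(n\ell m)$ arithmetic operations and comparisons on rationals of bit-length $O(n\ell b_0+m\log(2n/\varepsilon)+\beta)$;*

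*(b) at most $m$ oracle calls, at precision $t=O(nb_0+\log(2/\varepsilon)+\log(1+1/\varphi))$, and $O(m)$ operations on the answers.*

The algorithm is thus an FPTAS whenever the oracle runs in polynomial time.

**Algorithmic idea.** Round every marginal ratio up to a power of one number $\rho>1$. The rounded ratio of $x$ is then $\rho^{k(x)}$, where $k(x)$ is a sum of $n$ small integers that are independent under $Q$. The distribution of this sum is read off from a product of generating functions.

### 4.1 ALGORITHM AND PROOF

**Setup.** Let $N:=\lceil3n/\varepsilon\rceil\le4n/\varepsilon$ and $\rho:=N/(N-1)$. Bernoulli's inequality gives $\rho^{-n}=(1-1/N)^n\ge1-\varepsilon/3$. Also $\rho^{-1}\le e^{-1/N}$. Hence

$$\rho^n\le1+\frac\varepsilon2,\qquad\log\rho\ge\frac{\varepsilon}{4n}.\tag{4.1}$$

Let $S_i:=\{a\in[\ell]:p_i(a)q_i(a)>0\}$, and let $t$ be the least positive integer with $2^{-t}\le\varepsilon\varphi\tau^n/2$.

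> **Algorithm 1** Approximating $F(P,Q)$.
>
> 1. For $i\in[n]$ and $a\in S_i$, let $k_i(a)$ be the least integer $k$ with $\rho^k\ge p_i(a)/q_i(a)$.
> 2. With $g_i(z):=\sum_{a\in S_i}q_i(a)z^{k_i(a)}$, expand $g_1(z)\cdots g_n(z)=\sum_kc_kz^k$.
> 3. Return $\widehat F:=\sum_{k:\,c_k\ne0}c_k\,\widehat f(\rho^k)$, calling the oracle at precision $t$.

**Correctness.** The common support of $P$ and $Q$ is $S:=S_1\times\dots\times S_n$, which may be empty. For $x\in S$, put $r(x):=P(x)/Q(x)$ and $k(x):=\sum_ik_i(x_i)$. The product in Step 2 equals $\sum_{x\in S}Q(x)z^{k(x)}$, and $f(0)=0$, so

$$\widehat F=\sum_{x\in S}Q(x)\,\widehat f\big(\rho^{k(x)}\big),\qquad F(P,Q)=\sum_{x\in S}Q(x)\,f\big(r(x)\big).\tag{4.2}$$

Fix $x\in S$, and write $r=r(x)$ and $s=\rho^{k(x)}$. Each of the $n$ factors of $r$ was rounded up by a factor at most $\rho$, so $r\le s\le\rho^nr$. By Lemma 3.1 and (4.1),

$$f(r)\le f(s)\le(1+\varepsilon/2)f(r).$$

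Since $r\ge P(x)\ge\tau^n$, the lemma also gives $f(r)\ge f(\tau^n)\ge\tau^nf(1)\ge\tau^n\varphi$. The oracle therefore errs by at most $2^{-t}\le(\varepsilon/2)f(r)$, and

$$\frac{f(r)}{1+\varepsilon}\le(1-\varepsilon/2)f(r)\le\widehat f(s)\le(1+\varepsilon)f(r).$$

Multiplying by $Q(x)$ and summing over $S$ proves the guarantee, by (4.2).

**Running time.** Put $L:=\log_\rho(1/\tau)$, which is at most $(4n/\varepsilon)\log(1/\tau)$ by (4.1). The ratios in Step 1 lie in $[\tau,1/\tau]$, so $-L\le k_i(a)\le L+1$. Every exponent in a product of at most $n$ of the $g_i$ thus lies in $I:=\mathbb Z\cap[-nL,\,nL+n]$, and $|I|\le2nL+n+1\le m$.

*Step 1.* Tabulate $\rho^k$ for $k\in I$. This takes $O(m)$ operations on rationals of $O(m\log N)$ bits. One scan of the table for each pair $(i,a)$ costs $O(n\ell m)$ in total.

*Step 2.* Let $d_i$ be the product of the denominators of the entries of $q_i$, and let $D:=d_1\cdots d_n\le2^{n\ell b_0}$. Multiply the polynomials $d_ig_i$ in turn, then divide by $D$. Each factor has at most $\ell$ terms, so each multiplication costs $O(\ell m)$. The coefficients of $d_ig_i$ are non-negative integers with sum at most $d_i$, so no intermediate coefficient exceeds $D$.

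*Step 3.* There are at most $|I|\le m$ terms, and the bound on $t$ follows from $\tau\ge2^{-b_0}$.

Finally, computing $\tau$, $\tau^n$ and $N\le2m$ takes $O(n\ell+m)$ operations. The bit-lengths of the numerator and denominator of $\varepsilon\varphi\tau^n/2$ leave at most two candidates for $t$, and one comparison decides between them. These numbers have $O(nb_0+\beta)$ bits. This proves Theorem 4.1. □

**Remark 4.2 (The parameter $m$).** Anonymous (2027) states the bounds in terms of a slice count $\lceil\log(2\tau^{-2n})/\log(1+\delta)\rceil$, where $\delta>0$ satisfies $(1+\delta)^n\le1+\varepsilon/4$. That count is at least $(4n/\varepsilon)(2n\log(1/\tau)+\log2)\ge m$. So Theorem 4.1 implies every bound stated there, including the exact limit on oracle calls.

### 4.2 APPLICATIONS

For positive rational priors, take $f(r)=\min(r,\alpha_1/\alpha_0)$ and $\varphi=f(1)$. This $f$ can be evaluated exactly, and Theorem 4.1 gives an FPTAS for the naive-Bayes error $R^*$.

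The correctness proof does not depend on how the polynomial $\sum_{x\in S}Q(x)z^{k(x)}$ is computed. Computing it in other ways gives two corollaries, proved in Appendix A.

**Corollary 4.3 (Forests).** *Let $f$ be admissible, with a polynomial-time evaluation oracle and a given rational $\varphi\in(0,f(1)]$. Then $F(P,Q)$ has an FPTAS when $P$ and $Q$ are Bayes nets on a common DAG of in-degree at most $1$.*

**Corollary 4.4 (Nearly quadratic dependence on $n$).** *If integer division with remainder counts as an arithmetic operation, the bound $O(n\ell m)$ in Theorem 4.1 can be replaced by $O(\ell m+m\log^3m)$, with the other bounds unchanged.*

## 5 GENERIC HARDNESS

For completeness we include the hardness theorem that accompanies the FPTAS. The reduction is that of Bhattacharyya et al. (2025) and Anonymous (2027), applied one clause at a time. We claim no novelty for it.

**Theorem 5.1 (Anonymous, 2027).** *For every admissible $f$, deciding whether $F(P,Q)>0$ is NP-complete for Bayes nets of in-degree at most $2$, even with binary variables and a common DAG. A polynomial-time approximation within any multiplicative factor would therefore imply $\mathsf P=\mathsf{NP}$.*

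*Proof.* Since $f\not\equiv0$, Lemma 3.1 shows that $f>0$ on $(0,\infty)$. Hence $F(P,Q)>0$ exactly when the supports of $P$ and $Q$ meet, and a common point is an NP witness.

Given a 3-CNF formula, make its variables independent uniform bits in both nets. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add nodes $U$ and $W$. The parents of $U$ are the variables of $\lambda_1$ and $\lambda_2$. The parents of $W$ are $U$ and the variable of $\lambda_3$. Both nets set $U=\lambda_1\vee\lambda_2$. The net $P$ sets $W=U\vee\lambda_3$, while $Q$ sets $W=1$. The supports meet exactly when the formula is satisfiable. A multiplicative approximation decides this, because it is zero exactly when $F(P,Q)$ is. □

## 6 CONCLUSION

An admissible integrand does not amplify relative error, so rounding the marginal ratios once preserves every term of $F(P,Q)$ up to a small factor. What remains is an exact polynomial computation, which is efficient on products and on forests. The argument does not give a relative approximation of $d_{\mathrm{TV}}$, whose integrand violates Lemma 3.1.

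## AI USE STATEMENT

The proofs and text were produced by an AI model, Claude (Anthropic).

## REPRODUCIBILITY STATEMENT

The proofs of Theorem 4.1 and Corollary 4.3 are self-contained. Corollary 4.4 uses Fact A.1, and Theorem 5.1 uses the NP-completeness of 3-SAT.

## A PROOFS FOR SECTION 4.2

### A.1 PROOF OF COROLLARY 4.3

Let $p_v(a\mid b)$ and $q_v(a\mid b)$ be the table entries for value $a$ at node $v\in[n]$ when its parent has value $b$. Give each root a dummy parent with the single value $*$. Now $\tau$ and $b_0$ refer to these entries, and $\rho,t,m,L,I$ are defined as before.

If both entries are positive, put

$$k_v(a\mid b):=\left\lceil\log_\rho\frac{p_v(a\mid b)}{q_v(a\mid b)}\right\rceil,\qquad w_v(a\mid b):=q_v(a\mid b)\,z^{k_v(a\mid b)}.$$

Otherwise put $w_v(a\mid b):=0$. Working up from the leaves, run the usual sum-product recursion (Pearl, 1988) on these polynomial weights:

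$$H_v(b):=\sum_{a\in[\ell]}w_v(a\mid b)\prod_{u\text{ a child of }v}H_u(a).$$

By induction, $H_v(b)$ is the sum, over all assignments to the subtree at $v$, of the product of the weights in that subtree. Therefore

$$\prod_{v\text{ a root}}H_v(*)=\sum_{x\in S}Q(x)z^{k(x)},$$

where $S$ is the common support and $k(x)$ is the sum of the $n$ exponents selected by $x$. Apply Step 3 to this polynomial. Equation (4.2) still holds, and so do the bounds $\tau^n\le r(x)\le\rho^{k(x)}\le\rho^nr(x)$ for $x\in S$. The correctness proof used nothing else about $P$ and $Q$.

All exponents lie in $I$. There are $O(n\ell)$ polynomial products, each costing $O(m^2)$ operations. There are also $O(n\ell^2)$ table scans, multiplications by a monomial and polynomial additions, each costing $O(m)$. As in Step 2, scale the weights at $v$ by the product of the denominators in the table $q_v$, and undo the scaling at the end. Every intermediate coefficient is then an integer between $0$ and $2^{n\ell^2b_0}$, so the running time is polynomial. □

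### A.2 PROOF OF COROLLARY 4.4

**Fact A.1 (Cantor & Kaltofen, 1991).** *Over any commutative ring with identity, two polynomials of degree less than $d$ can be multiplied with $O(d\log d\log\log d)$ ring operations, and hence with $O(d\log^2d)$.*

In Step 1, scan only the exponents in $[-L,L+1]$. The cost is $O(n\ell(L+1))=O(\ell m)$.

In Step 2, return $0$ if some $g_i$ is zero. Otherwise factor the lowest power of $z$ out of each $d_ig_i$, leaving an ordinary integer polynomial of degree at most $2L+1$. The product of these polynomials has coefficients in $[0,D]$, so it suffices to compute it modulo $D+1$. Each ring operation then takes $O(1)$ operations on integers of $O(n\ell b_0)$ bits.

Multiply along a balanced binary tree. The polynomials on any one level have at most $n(2L+2)\le m$ coefficients in total, so that level costs $O(m\log^2m)$ by Fact A.1. There are $\lceil\log_2n\rceil=O(\log m)$ levels. Restore the powers of $z$, divide by $D$, and run Step 3 unchanged. □
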